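# Learning to Commit Costs Exactly One Round of Patience

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning an optimal commitment from a myopic follower takes exponentially many samples in general Stackelberg games. We determine what can be learned in polynomially many rounds when the follower discounts the future by a factor $\gamma$ and optimizes up to an inverse-polynomial error. Call $\tau=1/(1-\gamma)$ its patience. We give an algorithm that, knowing none of the follower's payoffs, earns as much as the best history-dependent commitment of a fully informed leader against any patience below $\tau-1$. It applies to every game in which the leader has non-negligible influence on the follower's payoff. Competing with any patience above $\tau-1$ requires exponentially many rounds. In particular, the Stackelberg value is efficiently learnable for $\gamma>1/2$ and not for $\gamma<1/2$. For patient followers, the worst-case loss per round from not knowing the game is $(1+o(1))/(\tau\ln\tau)$.

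## Introduction

With known payoffs, an optimal commitment can be computed by linear programming (Conitzer and Sandholm 2006). With unknown payoffs, the leader has to experiment. Letchford, Conitzer, and Munagala (2009) gave the first algorithm for this, and Peng et al. (2019) proved that exponentially many best responses can be necessary. The obstacle is discovery: a valuable action of the follower may be a best response in just one of exponentially many small regions.

A follower who expects to play again can be given a reason to show such an action, because the leader can promise a favorable commitment tomorrow. The same promises can earn the leader more than the Stackelberg value (Zuo and Tang 2015). However, they are paid in the follower's unknown utility, and their size is limited by its patience. We ask how much patience discovery requires.

The answer is one round. Scale the follower's best-response payoff so that it ranges over $[0,1]$. All future rounds together can then fund a reward of $\tau-1$. An informed leader requests an action at the commitment where it is cheapest for the follower. An uninformed leader can request it at each pure commitment, and at one of them it overpays by at most $1$. We show that a leader who starts with no knowledge of the follower's payoffs can carry this out, and that no efficient policy avoids the overpayment.

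### Our Contributions

Let the leader have $m$ actions and the follower $n$. Let $\mathrm{OPT}_T(\tau)$ be the most that an informed leader can earn in $T$ rounds against patience $\tau$, using any history-dependent commitment.

- We give an algorithm, INCENTIVE-SEARCH, which explores for $\tilde O((m^3+mn)\tau)$ rounds and then competes with $\mathrm{OPT}_T(\tau')$ for any $1\le\tau'<\tau-1$ (Theorem 4). It needs no bound on the volumes of best-response regions, no non-degeneracy, no control of ties, and only an upper bound on $\tau$.
- We prove that competing with $\mathrm{OPT}_T(\tau')$ for any $\tau'>\tau-1$ takes $2^{\Omega(m)}$ rounds (Theorem 11). Since $\tau'=1$ is the one-shot benchmark, learning the Stackelberg value has a sharp threshold at $\gamma=1/2$ (Corollary 13).
- We determine the loss against $\mathrm{OPT}_T(\tau)$ itself for large $\tau$, including the leading constant (Theorem 14).

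The algorithm covers both exact and approximate optimizers. The lower bound uses the follower's freedom to ignore very small gains, and it makes no claim about exact optimizers.

### Related Work

For myopic followers, Bacchiocchi et al. (2024) repair the algorithm of Peng et al. (2019) and remove its assumptions. Their bound contains the term $\binom{m+n}{m}$. Bollini et al. (2026) treat unknown follower types, again with exponential dependence on $m$.

The closest model to ours is that of Haghtalab et al. (2022), which builds on work on repeated pricing (Amin, Rostamizadeh, and Syed 2013); see also Wu, Zhong, and Yang (2025). They delay the use of feedback until a discounting follower behaves almost myopically, and they compete with the one-shot value. We borrow their delays. In general games, however, a reduction to the myopic problem inherits its exponential lower bound.

Other work gives the leader extra instruments. Han, Albert, and Xu (2024) use menus to solve the hard instance of Peng et al., while their general polynomial bound assumes a known point in each best-response region. Zhang et al. (2025) learn games through monetary payments that exceed the whole payoff range. Our leader has only its own future play.

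Zuo and Tang (2015), Letchford et al. (2012), and Collina, Arunachaleswaran, and Kearns (2023) compute dynamic commitments when payoffs are known. We also use four classical ideas: punishment by the worst continuation (Abreu 1988), promised utility as a state variable (Abreu, Pearce, and Stacchetti 1990), measurement of utility by lotteries (von Neumann and Morgenstern 1944), and cutting planes (Kelley 1960).

## Preliminary

**Stackelberg Games** The payoff matrices are $U^{\mathrm l},U^{\mathrm f}\in[0,1]^{m\times n}$ with $m,n\ge2$. The leader knows only $U^{\mathrm l}$. A commitment is a point $x$ of the simplex $\mathcal P$, which has vertices $e_1,\dots,e_m$ and barycenter $o$. Write
$$u_j(x)=U^{\mathrm f}(x,j),\qquad V(x)=\max_j u_j(x),\qquad r_j(x)=V(x)-u_j(x).$$
We call $r_j(x)$ the *price* of action $j$ at $x$. Let $v=\min_{\mathcal P}V$ and $M=\max_{\mathcal P}V$. The *spread* $s=M-v$ measures the leader's influence on the follower.

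A lower bound on $s$ is our only assumption on the game, and it is mild. If $b$ is a best response to $o$, then
$$s\ge\frac1m\sum_iV(e_i)-V(o)=\frac1m\sum_i r_b(e_i).$$
So $s\ge\Delta/m$ unless a single action is within $\Delta$ of optimal against every commitment.

**Repeated Play** In each round $t=1,2,\dots$, the leader announces a commitment $x_t$, possibly with a public message, and observes the follower's action $j_t$. The leader's *policy* specifies the distribution of the next announcement given the public history. The follower knows the policy and its own payoffs. It discounts by $\gamma\in[0,1)$, and we write
$$\tau=\frac1{1-\gamma},\qquad \delta=\tau-1=\gamma+\gamma^2+\cdots.$$
The leader is evaluated by its expected undiscounted payoff in the first $T$ rounds.

At a history $h$ ending with an announcement, let $Q(h,j)$ be the follower's current payoff from $j$ plus the largest expected discounted payoff it can obtain afterwards.

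**Definition 1.** *A follower is $\eta$-rational if at every history it chooses an action $j$ with $Q(h,j)\ge\max_kQ(h,k)-\eta$. We let $\mathrm{OPT}_T(\tau)$ be the supremum of the leader's payoff over all policies, which may depend on $U^{\mathrm f}$, and all $0$-rational followers of patience $\tau$.*

Thus $\mathrm{OPT}_T(1)/T$ is the Stackelberg value with ties broken in the leader's favor. An $\eta$-rational follower loses at most $\tau\eta$ in total from any history. Our results therefore also hold if the tolerance is imposed on whole continuation strategies, as in Mailath, Postlewaite, and Samuelson (2005).

**Definition 2.** *A plan is a process $(x_t,j_t)_{t\ge1}$ adapted to a filtration $(\mathcal F_t)$. Its credit at time $t$ is*
$$C_t=\sum_{k\ge1}\gamma^k\,\mathrm E\big[u_{j_{t+k}}(x_{t+k})-v\mid\mathcal F_t\big].$$
*The plan is $\tau$-enforceable if $C_t\ge r_{j_t}(x_t)$ almost surely for all $t$.*

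**Previous Results** Peng et al. (2019, Theorem 7) show that $2^{\Omega(m)}$ samples are needed when $\tau=1$. Our proofs use only the following standard facts about repeated games.

**Lemma 3.** *The plays of $0$-rational followers of patience $\tau$, over all policies, are exactly the $\tau$-enforceable plans. In such a plan every price is at most $(\tau-1)s$. If $\tau'\le\tau$, every $\tau'$-enforceable plan is $\tau$-enforceable.*

*Proof.* Myopic play from round $t$ guarantees $V(x_t)+\delta v$. Optimal play yields $u_{j_t}(x_t)+\delta v+C_t$, so $C_t\ge r_{j_t}(x_t)$. Conversely, the leader can recommend $j_t$ and answer any deviation by announcing a minimizer of $V$ forever. Obedience is then optimal. The bound on prices follows from $C_t\le\delta s$.

For the last statement, let $C'_t$ be the credit at discount $\gamma'\le\gamma$. Put $Z_t=u_{j_t}(x_t)-v+C'_t$, so that $Z_t\ge V(x_t)-v\ge0$. Comparing coefficients gives
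$$C_t=C'_t+(\gamma-\gamma')\sum_{k\ge1}\gamma^{k-1}\,\mathrm E[Z_{t+k}\mid\mathcal F_t]\ \ge\ C'_t.\qquad\square$$

## Learning Dynamic Commitments

INCENTIVE-SEARCH first finds an offer that leaves the follower almost indifferent. Small additions to this offer reveal the follower's preferences over lotteries, and hence the function $V$. The leader then finds the largest available reward and offers it for every action at every pure commitment.

**Theorem 4.** *There is an absolute constant $c$ with the following property. Give INCENTIVE-SEARCH the matrix $U^{\mathrm l}$, the horizon $T$, and integers $\bar\tau\le N$. Suppose that*
$$N\ge\max\{100,m,n,1/s\},\qquad 2+1/N\le\tau\le\bar\tau,$$
*and that the follower is $N^{-c}$-rational. Then the leader's expected payoff is at least*
$$\mathrm{OPT}_T(\tau-1-1/N)-T/N-T_0,\qquad T_0=O\big((m^3+mn\log N)\,\bar\tau\log N\big).$$
*The running time is polynomial in $N$, $T$ and the size of $U^{\mathrm l}$.*

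For the analysis, rescale the follower's payoffs so that $v=0$ and $M=1$. They now lie in an interval of length at most $N$. Put
$$\theta=N^{-4},\qquad \xi=N^{2-c}.$$
The rescaled tolerance is at most $\xi/3$, and $1+1/N\le\delta\le N$. Fix $y^*$ with $V(y^*)=0$.

We write $A\approx B$ if $|A-B|\le N^{O(1)}\xi$, where the exponent is absolute and does not depend on $c$. We call such errors *negligible*. Each estimate below comes from bisection results through a bounded number of arithmetic operations, with operands of size at most $N^{O(1)}$ and divisors at least $N^{-O(1)}$. We take $c$ large enough that all negligible errors are below $\theta/10$.

Call a pair $(x,j)$ *cheap* if $r_j(x)\le\delta-1-1/N$, and *expensive* otherwise.

**Offers.** A *gamble* $\nu$ is a finitely supported signed measure on $\mathcal P$ with total mass zero. Its size $|\nu|$ is the mass of its positive part, and this is a norm. We write $V(\nu)=\int V\,d\nu$, and $[y]$ for the unit mass at $y$.

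If $|\nu|\le1$, then $\nu=Y-Y'$ for two probability distributions $Y,Y'$. The *offer* $(x,j,\nu)$ is a block of $D=\lceil\bar\tau\ln(3\bar\tau/\xi)\rceil$ rounds. In the first round the leader announces $x$, and the follower *accepts* if it plays $j$. The leader then draws $y$ from $Y$ after acceptance and from $Y'$ after rejection. It announces $y$ for the rest of the block and ignores the responses. An offer with $\nu=0$ is a *probe* at $x$, and its *answer* is the action played in the first round.

> **Algorithm 1** INCENTIVE-SEARCH
>
> 1. Probe $e_1$ and let $a$ be the answer. Make the offers $\big(e_i,a,(1-\theta)([e_k]-[e_l])\big)$ for all $i,k,l\in[m]$.
> 2. If all are accepted, announce forever a vertex maximizing $U^{\mathrm l}(\cdot,a)$. Otherwise bisect to an almost indifferent offer (Claim 6).
> 3. Find a reward $y^+$ and estimate $\gamma$ (Claim 7).
> 4. Find a punishment $y^-$. Measure the price of every action at every vertex, and estimate the payoffs of the affordable actions (Claims 8 and 9).
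> 5. Compute a plan from the estimates and enforce it (Claim 10).

If a step cannot be carried out, the leader announces $o$ forever. This will never happen under the hypotheses of Theorem 4.

Define
$$d_j(x)=\max_{k\ne j}u_k(x)-u_j(x),\qquad S(x,j,\nu)=\delta V(\nu)-d_j(x).$$
Note that $r_j=\max\{d_j,0\}$.

**Claim 5.** *An accepted offer has $S\ge-\xi$, and a rejected offer has $S\le\xi$. The answer $k$ to a probe at $x$ satisfies $r_k(x)\le\xi$.*

*Proof.* Whatever the policy does after the block, the follower can secure $0$ in each round and cannot exceed $1$. Those rounds therefore contribute between $0$ and $\gamma^D\tau\le\xi/3$ to each $Q$-value in the block's first round. In the other rounds of the block, best responding is optimal.

Hence the $Q$-value of $j$ is within $\xi/3$ of $u_j(x)+\delta V(Y)$. The $Q$-value of each $k\ne j$ is within $\xi/3$ of $u_k(x)+\delta V(Y')$. The follower's tolerance adds at most $\xi/3$. $\square$

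**Claim 6.** *If all offers in Step 1 are accepted, then $r_j\ge\delta-1/2$ on $\mathcal P$ for every $j\ne a$. Otherwise, $O(\log N)$ further offers find $(x_0,a,\nu_0)$ with $|\nu_0|\le1-\theta$ and $|S(x_0,a,\nu_0)|\le2\xi$.*

*Proof.* Suppose that all are accepted. The offers with $k=l$ give $r_a(e_i)\le\xi$ for every $i$. Therefore
$$\min_kV(e_k)\le\min_ku_a(e_k)+\xi\le u_a(y^*)+\xi\le\xi.$$
Also $\max_lV(e_l)=1$. With these choices of $k$ and $l$, acceptance gives, for every $i$,
$$d_a(e_i)\le-\delta(1-\theta)(1-\xi)+\xi\le-(\delta-1/2).$$
Since $d_a$ is convex, this bound holds on all of $\mathcal P$.

Otherwise, consider the segment from $(e_1,a,0)$, where $S\ge-\xi$, to a rejected offer, where $S\le\xi$. Bisect it, keeping one endpoint of each kind. The function $S$ is $3N$-Lipschitz in the segment's parameter. After $O(\log N)$ steps its values at the two endpoints differ by at most $\xi$, and either endpoint will do. $\square$

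From now on assume that the second case holds.

**Claim 7.** *With $O(m+\log N)$ offers, the leader finds $y^+$ with $V(y^+)\approx1$, together with estimates $\hat\gamma\approx\gamma$ and $\hat\delta\approx\delta$. The number $\kappa=V(y^+)-V(o)$ lies in $[1/(2m),1]$. For any $y$, a further $O(\log N)$ offers estimate $(V(y)-V(o))/\kappa$ with negligible error.*

*Proof.* For $|\nu|\le1$, the offer $(x_0,a,\nu_0+\theta\nu)$ is valid. Acceptance implies $V(\nu)\ge-3\xi/\theta$, and rejection implies $V(\nu)\le3\xi/\theta$. One offer thus tests the sign of $V(\nu)$ up to a negligible error.

The maximum of $V$ is attained at a vertex, so $m-1$ comparisons find $y^+$. We can write $o=\frac1my^*+(1-\frac1m)y'$ with $y'\in\mathcal P$. Convexity gives $V(o)\le1-1/m$, which proves the bound on $\kappa$.

To evaluate $y$, bisect over $t\in[-2m,2m]$ using the sign test on
$$\frac{[y]-[o]-t\,([y^+]-[o])}{2m+1}.$$
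This gamble has size at most $1$. Its value is $\kappa(t^*-t)/(2m+1)$, where $t^*=(V(y)-V(o))/\kappa$. So the bisection returns $t\approx t^*$.

Finally, allow one more outcome in the lotteries: announce $o$ once, and then $y^+$ for the rest of the block. Claim 5 holds for this outcome if we assign it the value $(1-\gamma)V(o)+\gamma V(y^+)$. Evaluating it as above returns $\hat\gamma\approx\gamma$. Set $\hat\delta=\hat\gamma/(1-\hat\gamma)$. $\square$

For now, the leader records payoffs on the provisional scale with origin $V(o)$ and unit $\kappa$. Since $1/(2N)\le\kappa\le1$, an error is negligible on this scale exactly when it is negligible on the true one.

**Claim 8.** *Fix $y$ with $\beta:=\delta(V(y^+)-V(y))>0$.*

1. *For any $x$ and $j$, $O(\log N)$ offers estimate $\min\{r_j(x),\beta\}$.*
2. *Given $z$ with $r_j(z)\le\beta-N^{-2}$, $O(m\log N)$ offers estimate $u_j$ on all of $\mathcal P$.*

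*Both estimates have negligible error.*

*Proof.* Bisect over $t\in[0,1]$ with the offers $(x,j,t([y^+]-[y]))$. The lower endpoint is $0$ or was rejected, so it satisfies $t\beta\le\min\{r_j(x),\beta\}+\xi$. The upper endpoint is $1$ or was accepted, so it satisfies $t\beta\ge\min\{r_j(x),\beta\}-\xi$. Claim 7 supplies an estimate of $\beta$. This proves the first part.

For the second part, let $z_i=(1-\theta)z+\theta e_i$. Then $r_j(z_i)\le r_j(z)+2N\theta\le\beta$. The leader can therefore estimate $u_j=V-r_j$ at $z$ and at each $z_i$. It recovers the values at the vertices from
$$u_j(e_i)=u_j(z)+\frac{u_j(z_i)-u_j(z)}{\theta}.\qquad\square$$

The next claim replaces the exhaustive search over extreme points in Peng et al. (2019).

**Claim 9.** *With $O(mn\log N)$ offers, the leader finds $y^-$ with $V(y^-)\approx0$, a set $K\subseteq[n]$, and linear functions $\hat u_j\approx u_j$ for $j\in K$. The set $K$ contains the action of every cheap pair. In particular, $V=\max_{j\in K}u_j$.*

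*Proof.* First use Claim 8 with $y=o$, so that $\beta\ge1/(2N)$. This suffices to estimate $u_j$ whenever $j$ is the answer to a probe.

Start with $J=\{a\}$ and estimate $u_a$. Compute a minimizer $z$ of the estimate of $\max_{j\in J}u_j$, and probe $z$. If the answer is outside $J$, estimate its payoffs, add it to $J$, and repeat. Within $n$ iterations the answer lies in $J$. Then, up to negligible errors,
$$0\le V(z)\le\max_{j\in J}u_j(z)\le\max_{j\in J}u_j(y^*)\le0.$$
Put $y^-=z$. The leader evaluates $y^-$ and changes its scale so that $y^-$ and $y^+$ have values $0$ and $1$. Its estimates are now on the true scale, up to negligible errors.

Next use Claim 8 with $y=y^-$, so that $\beta\approx\delta$. Measure $\min\{r_j(e_i),\beta\}$ for all $i$ and $j$. Put $j$ in $K$ if some reading is at most $\hat\delta-1/(2N)$. The corresponding vertex has $r_j(e_i)\le\beta-N^{-2}$, so $u_j$ can be estimated.

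Suppose that $(x,j)$ is cheap. By linearity, some vertex has $u_j(e_i)\ge u_j(x)$. Since $0\le V\le1$,
$$r_j(e_i)\le1-u_j(x)\le1+r_j(x)\le\delta-1/N.\tag{1}$$
Hence $j\in K$. Finally, a best response has price $0$ and so forms a cheap pair. $\square$

Inequality (1) is where one round of patience is spent.

**Claim 10.** *For every $\tau$-enforceable plan $(x_t,j_t)$, INCENTIVE-SEARCH earns at least*
$$\mathrm E\sum_{t\le T}U^{\mathrm l}(x_t,j_t)\,\mathbf 1[(x_t,j_t)\text{ is cheap}]\;-\;T/N-T_0.$$
*This holds in both cases of Claim 6.*

*Proof.* Exploration uses $O(m^3+mn\log N)$ offers, and hence at most $T_0$ rounds.

In the first case of Claim 6, every cheap pair uses $a$. Against a constant commitment the follower plays $a$, because every other action has price above $1/2$. The claim follows. For the second case, we define Step 5 and then analyze it.

*The program.* Let $\mathcal W=\theta\mathbb Z\cap[0,\hat\delta+\theta]$. Consider processes $(x_t,j_t,w_t)_{t\le T}$ in $\mathcal P\times K\times\mathcal W$, with $w_0=0$. We think of $w_t$ as promised credit. The leader maximizes its expected payoff subject to
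$$w_t\ge\hat u_k(x_t)-\hat u_{j_t}(x_t)+\frac1{2N}\qquad(k\in K,\ 1\le t\le T),\tag{2}$$
$$w_{t-1}\le\hat\gamma\,\mathrm E[\hat u_{j_t}(x_t)+w_t\mid w_{t-1}]+2\theta\qquad(2\le t\le T).\tag{3}$$

This is a linear program of polynomial size in the nonnegative vectors
$$z_{t,w,j,w'}=\mathrm E\big[x_t\,\mathbf 1[w_{t-1}=w,\ j_t=j,\ w_t=w']\big].$$
Indeed, the coordinate sum of each vector is the probability of its event. The objective and the conservation of probability between rounds are linear. So are (2), integrated over each event, and (3), multiplied by $\Pr[w_{t-1}=w]$.

Conversely, every feasible solution defines a Markov chain that satisfies (2) and (3) and has the same payoff. From state $w$, draw $(j,w')$ with probability proportional to $\|z_{t,w,j,w'}\|_1$, and let $x_t$ be this vector normalized.

The leader runs an optimal chain, announcing $x_t$ with the message $(j_t,w_t)$. If the follower ever fails to play $j_t$, the leader announces $y^-$ forever. If the follower completes all $T$ steps, the leader announces $y^+$ forever.

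*The follower obeys.* Let $B_t$ be the follower's expected future payoff, discounted to step $t$, from obeying and then best responding to $y^+$. We show by backward induction that $B_t\ge w_t-3\theta\tau$. At the end, $B_T=\delta V(y^+)\ge w_T-2\theta$. For the inductive step, the Markov property and (3) give
$$B_{t-1}=\gamma\,\mathrm E[u_{j_t}(x_t)+B_t\mid w_{t-1}]\ge w_{t-1}-3\theta-3\gamma\theta\tau=w_{t-1}-3\theta\tau.$$
By (2) and $V=\max_{k\in K}u_k$, obedience is therefore worth at least
$$V(x_t)+\frac1{2N}-\theta-3\theta\tau\ \ge\ V(x_t)+\frac1{4N}.$$
A deviation is worth at most $V(x_t)+\delta V(y^-)\le V(x_t)+\theta$. The difference exceeds the tolerance, so the follower obeys.

*The program has high value.* Take the plan in the statement, and fix a pair $(x^+,j^+)$ with $u_{j^+}(x^+)=1$. Replace every expensive round by this pair. Also replace each round by it independently with probability $1/N$, adding the coin to the filtration in that round. The new credit satisfies
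$$\delta\ge C'_t\ge(1-1/N)C_t+\delta/N.$$
A retained round has a price $r\le\min\{C_t,\delta-1\}$, so
$$C'_t\ge r+(\delta-r)/N\ge r+1/N.$$
A replaced round has price $0$ and $C_t\ge0$, so the same margin holds. By Claim 9, the new plan uses only actions in $K$.

Set $w_t=\theta\lfloor C'_t/\theta\rfloor$. The margin $1/N$ gives (2). The new plan satisfies $C'_{t-1}=\gamma\,\mathrm E[u_{j_t}(x_t)+C'_t\mid\mathcal F_{t-1}]$, which gives (3) after conditioning on $w_{t-1}$.

The program's value is thus at least $1-1/N$ times the payoff from the original cheap rounds. At most $T_0$ steps of the chain fall after round $T$, and this costs at most $T_0$. $\square$

*Proof of Theorem 4.* Let $\tau'=\tau-1-1/N$. By Lemma 3, a $\tau'$-enforceable plan is $\tau$-enforceable, and its prices are at most $\tau'-1=\delta-1-1/N$. All its rounds are therefore cheap. Apply Claim 10 and take the supremum over plans. The computation consists of bisections and linear programs of polynomial size. $\square$

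## Hardness Results

We now show that the lost round cannot be recovered. As in Peng et al. (2019), we hide an action in one of exponentially many places. There are two new difficulties. The action must stay hidden even when the leader offers its largest reward. Moreover, a forward-looking follower may leak the location without playing the action, by steering play toward commitments where the action is useful.

**Theorem 11.** *Fix $\tau,\tau'\ge1$ with $\tau'>\tau-1$. There is an integer $\ell$ such that, for every even $m\ge4$, there is a family of $m\times(m/2+2)$ games with a common $U^{\mathrm l}$, spread $\Omega(1/m)$, and the following properties.*

1. *Every game in the family has $\mathrm{OPT}_T(\tau')\ge T/\ell$ for all $T$.*
2. *For every policy, every $T$ and every $\eta\in(0,1]$, there are a game in the family and an $\eta$-rational follower of patience $\tau$ such that the leader earns nothing in the first $T$ rounds, except with probability at most*
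$$T\cdot2^{-m/2+O(\tau\log m\,\log(2\tau/\eta))}.$$

*One can take $\ell=1$ if $\tau'=1$, and $\ell=\lceil\tau\ln(2\tau)\rceil$ if $\tau'=\tau$.*

In particular, if $\eta\ge2^{-o(m/\log m)}$, the leader's expected total payoff over $2^{m/5}$ rounds is $o(1)$.

By Lemma 3 we may assume that $\tau'\le\tau$. Put $\delta'=\tau'-1$ and $k=m/2$. Choose
$$b\in(\delta-1,\delta'),\qquad\alpha=b+1-\delta\in(0,1),\qquad A=4k/\alpha.$$
The leader's actions are the pairs $(i,0),(i,1)$ for $i\in[k]$. For each $\sigma\in\{0,1\}^k$, the game $G_\sigma$ has follower actions $0,1,\dots,k,\star$, with payoffs
$$u_0(x)=0,\qquad u_i(x)=1-2k(x_{i,0}+x_{i,1}),\qquad u_\star(x)=-b-A\sum_{i=1}^kx_{i,1-\sigma_i}.$$
The leader earns $1$ if the follower plays $\star$, and $0$ otherwise.

Since $b>-1$, the largest follower payoff is $M=1$. Also $V\ge0$ and $V(o)=0$, so $v=0$. The payoffs span an interval of length between $1$ and $\tau+A$, so rescaling them into $[0,1]$ gives spread $\Omega(1/m)$. We work with the unscaled payoffs, because a follower who is $\eta$-rational for them remains so after rescaling.

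Define $V_0=\max_{j\ne\star}u_j$ and the pairwise disjoint sets
$$R_\sigma=\{x\in\mathcal P:\ x_{i,\sigma_i}>x_{i,1-\sigma_i}\text{ for all }i\}.$$
In $G_\sigma$ we have
$$x\notin R_\sigma\quad\Longrightarrow\quad u_\star(x)+\delta<V_0(x).\tag{4}$$
To see this, suppose that $u_\star(x)+\delta\ge V_0(x)$. Then
$$V_0(x)+A\sum_ix_{i,1-\sigma_i}\le1-\alpha,$$
and both terms on the left are nonnegative. From $V_0(x)\le1-\alpha$, each pair has mass at least $\alpha/(2k)$. From the second term, each $x_{i,1-\sigma_i}$ is less than $1/A=\alpha/(4k)$. Hence $x\in R_\sigma$.

Fix a policy. Let $W_\sigma(h)$ be the follower's optimal value at history $h$ in $G_\sigma$. Let $W_0(h)$ be its optimal value when $\star$ is forbidden, which does not depend on $\sigma$. Both values lie in $[0,\tau]$. Say that $h$ *exposes* $\sigma$ if $W_\sigma(h)>W_0(h)+\eta$. The following lemma bounds what anticipation can leak.

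**Lemma 12.** *Let $H=\lceil\tau\ln(2\tau/\eta)\rceil$ and $n=k+2$. Each history exposes at most $2\tau n^H/\eta$ strings $\sigma$.*

*Proof.* Put $F_\sigma=W_\sigma-W_0\in[0,\tau]$. Write $x(h)$ for the current commitment and $h'$ for the next history.

Suppose that $x(h)\notin R_\sigma$. By (4), playing $\star$ is worth less than $V_0(x(h))\le W_0(h)$, so it is not optimal. Therefore
$$F_\sigma(h)\le\gamma\max_{j\ne\star}\mathrm E[F_\sigma(h')\mid h,j].\tag{5}$$

Define $\Phi^0_\sigma=0$ and
$$\Phi^p_\sigma(h)=\mathbf 1[x(h)\in R_\sigma]+\sum_{j\ne\star}\mathrm E[\Phi^{p-1}_\sigma(h')\mid h,j].$$
Induction on $p$ gives $F_\sigma\le\tau(\Phi^p_\sigma+\gamma^p)$. The bound is immediate when $p=0$ or $x(h)\in R_\sigma$, and otherwise it follows from (5).

The sets $R_\sigma$ are disjoint, and the law of $h'$ given $(h,j)$ does not depend on $\sigma$. A second induction therefore gives
$$\sum_\sigma\Phi^p_\sigma(h)\le1+(n-1)n^{p-1}\le n^p.$$
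Finally, $\tau\gamma^H\le\eta/2$, so every exposed $\sigma$ has $\Phi_\sigma^H(h)>\eta/(2\tau)$. The lemma follows. $\square$

*Proof of Theorem 11.* We begin with the second property. Fix a reference follower who plays optimally subject to never using $\star$. In $G_\sigma$, let the follower copy the reference action at histories that do not expose $\sigma$, and play optimally at all others. The reference action has $Q$-value at least $W_0(h)$ in $G_\sigma$, so this follower is $\eta$-rational.

Couple its play with the reference play. The two agree until $\sigma$ is exposed, and until then the leader earns nothing. By Lemma 12, the first $T$ reference histories expose at most $2T\tau n^H/\eta$ strings. Averaging over $\sigma$, some string is exposed with probability at most $2^{-k}\cdot2T\tau n^H/\eta$. This is the stated bound.

For the first property, let $x_\sigma$ be uniform on the actions $(i,\sigma_i)$. Then $V_0(x_\sigma)=0$ and $u_\star(x_\sigma)=-b$. If $b\le0$, then $\star$ is a best response to $x_\sigma$, and $\ell=1$ works. When $\tau'=1$ we have $b<0$, so $\star$ is even the unique best response.

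If $b>0$, put $\gamma'=1-1/\tau'$ and
$$\ell=\Big\lceil\tau'\ln\frac{\tau'}{\delta'-b}\Big\rceil,\qquad\text{so that}\qquad(\gamma')^\ell<\frac{\delta'-b}{\tau'}.$$
Repeat a cycle consisting of one round of $(x_\sigma,\star)$ and then $\ell-1$ rounds that pay the follower $1$. In a $\star$ round the price is $b$, and the credit is
$$\delta'-(1+b)\frac{(\gamma')^\ell}{1-(\gamma')^\ell}>b.$$
In the other rounds the price is $0$. The credit there is nonnegative, because the follower's value from the next $\star$ round onward is positive. So the plan is $\tau'$-enforceable, and it earns at least $T/\ell$. For $\tau'=\tau$, choose $b=\delta-1/2$. $\square$

Taking $\tau'=1$ in the two theorems gives the threshold for the one-shot benchmark.

**Corollary 13.** *Fix $\gamma$, and consider games with inverse-polynomial spread. If $\gamma>1/2$, then for a suitable inverse-polynomial tolerance the leader can average at least the Stackelberg value minus $\varepsilon$ over $\tilde O((m^3+mn)/\varepsilon)$ rounds. If $\gamma<1/2$, then for every inverse-polynomial tolerance and every fixed $\varepsilon<1$, this requires $2^{\Omega(m)}$ rounds.*

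## Patient Followers

So far we have measured the cost of learning in patience. We now measure it in payoff, by comparing with an informed leader who faces the same patience $\tau$. An expensive round must be repaid by a long stretch of rewards, so such rounds are rare.

**Theorem 14.** *Under the hypotheses of Theorem 4, and for $\tau$ above an absolute constant, INCENTIVE-SEARCH earns at least*
$$\mathrm{OPT}_T(\tau)-(1+o(1))\frac{T}{\tau\ln\tau}-T/N-T_0-2,$$
*where $o(1)$ depends only on $\tau$ and vanishes as $\tau\to\infty$. The leading constant is optimal: for each fixed $\tau$, with inverse-polynomial tolerance and $T\le2^{m/5}$, every policy loses at least $T/\lceil\tau\ln(2\tau)\rceil-1$ on some game of spread $\Omega(1/m)$, once $m$ is large.*

*Proof.* The second statement is Theorem 11 with $\tau'=\tau$. For the first, Claim 10 shows that it suffices to bound the expected number of expensive rounds in a $\tau$-enforceable plan. Normalize again to $v=0$ and $M=1$.

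If round $t$ is expensive, then
$$\sum_{k\ge1}\gamma^k\,\mathrm E[1-u_{j_{t+k}}(x_{t+k})\mid\mathcal F_t]=\delta-C_t\le2.$$
Each quantity $1-u_{j_{t+k}}(x_{t+k})$ is nonnegative, and it exceeds $\delta-2$ when round $t+k$ is expensive. Let $G_t$ be the waiting time to the next expensive round, possibly infinite. Then
$$\mathrm E[\gamma^{G_t}\mid\mathcal F_t]\le\frac2{\delta-2}\le\gamma^{g},\qquad\text{where}\quad g=\Big\lfloor\frac{\ln((\delta-2)/2)}{\ln(1/\gamma)}\Big\rfloor=(1+o(1))\,\tau\ln\tau.$$
By Markov's inequality, $\Pr[G_t\le i\mid\mathcal F_t]\le\gamma^{g-i}$. Summing over $0\le i<g$ gives
$$\mathrm E[\min\{G_t,g\}\mid\mathcal F_t]\ge g-\delta.$$

The intervals $[t,t+\min\{G_t,g\})$, taken over the expensive rounds $t\le T$, are disjoint and lie in $[1,T+g)$. The expected number of such rounds is therefore at most $(T+g)/(g-\delta)$. For large $\tau$ this is at most $(1+o(1))T/(\tau\ln\tau)+2$. $\square$

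## Conclusion

Against an approximately optimizing follower, not knowing the payoffs costs an efficient leader exactly one round of the follower's patience. The exponential barrier for myopic followers persists for all $\gamma<1/2$. Above that threshold, the leader can learn the Stackelberg value and, as patience grows, nearly the full value of dynamic commitment.

We have not treated the boundary $\tau'=\tau-1$, and we have not optimized the exponent in the tolerance. Our enforcement also punishes a single deviation forever, so followers who occasionally make large mistakes would need a more forgiving plan.
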